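\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[all]{xy}

\def\Br{\operatorname{Br}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Branch points and subsample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The configuration space hypothesis in Jardine's stability theorems can require a subsample of order $(k+1)\eps^{-n}$ from a data set in a fixed ball of $\mathbb{R}^{n}$, where $k$ is the density and $\eps$ is the shift. For $n\geq 2$ and scales above a fixed threshold, we determine, up to constant factors, the worst case number of points that the conclusions require. For the branch point trees at all densities up to $k$, it is $(k+1)\min\{k+1,\eps^{-1/2}\}$ in the plane and $(k+1)\min\{k+1,\eps^{-1}\}$ in every higher dimension. Matching upper and lower bounds are also given for interleavings of degree Rips complexes, and of their homology over a field.
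\end{abstract}

\section*{Introduction}

The subject of this paper is the number of points of a Euclidean data set $Y$ that must be kept, if a subset $X\subset Y$ is to satisfy the conclusions of the stability theorems of \cite{branch}.
\medskip

A data set is a finite subset $X\subset\mathbb{R}^{n}$. The subsets of $X$ of diameter at most $s$ form the Vietoris-Rips complex $V_{s}(X)$. An $s$-neighbour of a point is a different point at distance at most $s$. The degree Rips complex $L_{s,k}(X)$ is the full subcomplex of $V_{s}(X)$ on the points with at least $k$ $s$-neighbours in $X$.

Write $X^{k+1}_{dis}$ for the set of $(k+1)$-tuples of distinct points of $X$, with the maximum metric. Jardine \cite[Theorem 1]{branch}, \cite[Theorem 6]{persist} shows that if $X\subset Y$ and
\begin{equation}\label{hyp}
d_{H}(X^{k+1}_{dis},Y^{k+1}_{dis})<\eps/2,
\end{equation}
then the inclusions $\iota$ and $\sigma$ fit into a diagram
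\begin{equation}\label{diag}
\xymatrix{
L_{s,k}(X) \ar[r]^{\sigma} \ar[d]_{\iota} & L_{s+\eps,k}(X) \ar[d]^{\iota} \\
L_{s,k}(Y) \ar[r]_{\sigma} \ar[ur]^{\theta} & L_{s+\eps,k}(Y)
}
\end{equation}
with $\theta\iota=\sigma$, and with $\iota\theta\simeq\sigma$ relative to $L_{s,k}(X)$. One can take $\theta$ to be induced by a nearest point retraction $Y\to X$. The same hypothesis gives such a diagram at every density $j\leq k$ \cite[Corollary 9]{persist}, and hence a controlled equivalence of branch point trees at each of these densities \cite[Theorem 2]{branch}.
\medskip

Fix a dimension $n\geq 2$ and a radius $R\geq 4$. Suppose that $k\geq 0$ and $0<\eps\leq 1$. The {\it cost} of a condition on pairs $X\subset Y$ is the least $N$ such that every data set $Y$ in the ball $B(0,R)$ with $|Y|>k$ has a subset $X$ of at most $N$ points for which the condition holds. The letters $c$ and $C$ denote positive constants which depend only on $n$ and $R$, and $\asymp$ means equality up to such factors.

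The cost of (\ref{hyp}) is $\asymp(k+1)\eps^{-n}$. For the upper bound, cut space into cubes of diameter $\eps/3$, and keep $k+1$ points of $Y$ from each cube, or all of them if there are fewer. For the lower bound, let $Y$ consist of $c\eps^{-n}$ groups of $k+1$ points, of diameter at most $\eps$ and more than $2\eps$ apart. Then (\ref{hyp}) forces $X=Y$.

In this example, the path components in (\ref{diag}) at $s=\eps$ already force $X=Y$. Thus nothing can be saved if all scales are considered. {\it We therefore restrict to scales $s\geq 1$.} After a dilation, this is the problem of describing data in the unit ball at scales above $1/R$.
\medskip

Let $\Gamma_{j}(X)$ be the poset of pairs $(s,[x])$ with $s\geq 1$ and $[x]\in\pi_{0}L_{s,j}(X)$, where $(s,[x])\leq(t,[x])$ for $s\leq t$. Its minimal elements, together with the elements at which components merge, form the branch point tree $\Br_{j}(X)$. Every $p\in\Gamma_{j}(X)$ has a largest branch point $\max(p)$ below it \cite[Lemma 5]{branch}. Composing with $\max$ turns the inclusion $\iota$ and the $\eps$-shift $\sigma$ into maps $\iota_{\ast}$ and $\sigma_{\ast}$ of branch point trees.

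Say that $X\subset Y$ is {\it $\eps$-controlled at density $j$} if there is a poset map $\theta_{\ast}:\Br_{j}(Y)\to\Br_{j}(X)$, which raises scales by at most $\eps$, such that
\begin{equation*}
\theta_{\ast}\iota_{\ast}\leq\sigma_{\ast}
\quad\text{and}\quad
\iota_{\ast}\theta_{\ast}\leq\sigma_{\ast}.
\end{equation*}
This is the structure that is built in the proof of \cite[Theorem 2]{branch}. Write
\begin{equation*}
M=\eps^{-(n-1)/2}
\quad\text{and}\quad
D=k\min\{k,M\}.
\end{equation*}

\begin{theorem}\label{th 1}
Consider data sets in $B(0,R)\subset\mathbb{R}^{n}$ and scales $s\geq 1$.
\begin{itemize}
\item[1)] The cost of $\eps$-control at the single density $k$ is $\asymp k+1$. This many points suffice to make $\Gamma_{k}(X)\to\Gamma_{k}(Y)$ an isomorphism.
\item[2)] The cost of $\eps$-control at all densities $0\leq j\leq k$ is
\begin{equation*}
\asymp(k+1)\min\{k+1,\ M,\ \eps^{-1}\}.
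\end{equation*}
\end{itemize}
\end{theorem}

The exponent of $\eps^{-1}$ in 2) stops growing at dimension three. For the complexes themselves it continues to grow. Homology has coefficients in a fixed field.

\begin{theorem}\label{th 2}
Consider data sets in $B(0,R)\subset\mathbb{R}^{n}$ and scales $s\geq 1$.
\begin{itemize}
\item[1)] The existence of diagrams (\ref{diag}), with maps $\theta$ which are natural in $s$ and induced by functions on vertices, has cost $\asymp\eps^{-n}+D$.
\item[2)] The existence of diagrams (\ref{diag}), with continuous maps $\theta$ which are natural in $s$, has cost $\asymp\eps^{-(n-1)}+D$.
\item[3)] The existence of $\eps$-interleavings between $H_{p}L_{\ast,k}(X)$ and $H_{p}L_{\ast,k}(Y)$ for all $p$ has cost $\asymp\eps^{-(n-1)}+D$.
\item[4)] The existence of such interleavings for $p=0,1$ has cost $\asymp\eps^{-(n-1)/2}+D$.
\end{itemize}
\end{theorem}

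The interleavings in 3) and 4) need not be induced by the inclusion, so these lower bounds apply to any subsample with approximately the right barcodes. In all four cases the price of a unit of density, for large $k$, is $\eps^{-(n-1)/2}$, in place of the $\eps^{-n}$ which comes from (\ref{hyp}). No change of hypothesis can lower it further.
\medskip

Adamyk \cite{adamyk} compares the degree Rips hierarchy of $Y$ with the ordinary Rips hierarchy of a subsample, under conditions which include Hausdorff closeness. The stability theorems of Blumberg and Lesnick \cite{BL} and of Rolle and Scoccola \cite{RS} allow the density to move. Sheehy's sparse filtration \cite{sheehy} has recently been extended to degree Rips complexes \cite{compressed,sparsification}. These extensions retain density information from the full data set, whereas here the degrees are recomputed in $X$. Minian \cite{minian} subsamples by removing vertices which are dominated at one scale. The costs above are not the subject of those papers.

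Several tools are borrowed. Lemma \ref{kernel} adapts Dudley's approximation of convex bodies \cite{dudley}, and the peeling of kernels is due to Agarwal, Har-Peled and Yu \cite{AHY}. The deletion step of Lemma \ref{delete} is an application of Virk's local domination \cite{virk}, and is not claimed as new. The edge count for $H_{1}$ is a weighted form of the relative neighbourhood graph argument; compare \cite{goff,KMRT}. The use of inscribed regular simplices in Section 4 is suggested by the calculations for circles and spheres in \cite{adamaszek,AAF}.

\section{Kernels and density}

Put $\delta=\eps/3$. Balls $B(z,s)$ are closed, and a set is $\eta$-separated if its points are at least $\eta$ apart.

Partition $Y$ by a grid of cubes of diameter $1/10$. The non-empty parts are the {\it cells}, and there are at most $C$ of them. A cell is {\it light} if it has at most $k$ points, and {\it heavy} otherwise. All points of a heavy cell are vertices of $L_{1,k}(Y)$.

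A point $x$ of a set $P$ has a {\it free cone} in $P$ if there is a unit vector $v$ such that no $y\in P$ with $0<|y-x|\leq 1/10$ satisfies $\angle(y-x,v)\leq 10^{\circ}$.

\begin{lemma}\label{cones}
Suppose that $P\subset B(0,R+1)$ is $\eta$-separated, where $0<\eta\leq 1$, and that every point of $P$ has a free cone in $P$. Then $|P|\leq C\eta^{1-n}$.
\end{lemma}

\begin{proof}
Divide $P$ into at most $C$ classes of diameter at most $1/10$, such that the cone directions in each class lie within $5^{\circ}$ of a single vector $v$. The line through two points of a class makes an angle of at least $5^{\circ}$ with the line $\mathbb{R}v$. The class therefore projects injectively to a bounded $(\eta\sin 5^{\circ})$-separated subset of $v^{\perp}$.
\end{proof}

A {\it kernel} of a non-empty subset $Q$ of a cell is a subset $K\subset Q$ with the following property: if $z\in\mathbb{R}^{n}$, $s\geq 1$ and $B(z,s)$ meets $Q$, then $B(z,s+\delta)$ meets $K$.

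\begin{lemma}\label{kernel}
Every such $Q$ has a kernel with at most $CM$ points.
\end{lemma}

\begin{proof}
Consider the pairs $(u,q)\in\mathbb{R}^{n}\times Q$ with $|u-q|=d(u,Q)=1/2$, and their midpoints $w=(u+q)/2$. Every midpoint has distance $1/4$ from $Q$, so the interior of $B(q,1/4)$ contains none of them. It follows that $w$ has a free cone in the set of midpoints, in the direction of $q-w$.

Choose a maximal $\sqrt{\delta/2}$-separated set of midpoints $w'$, and one pair $(u',q')$ for each. Let $K$ be the set of the points $q'$. Then $1\leq|K|\leq CM$ by Lemma \ref{cones}.

Suppose that $B(z,s)$ meets $Q$. If $d(z,Q)<1/2$ then $Q\subset B(z,1)$. Otherwise, let $q$ be a point of $Q$ nearest to $z$, and let $u$ be the point of the segment $zq$ at distance $1/2$ from $q$. Then $(u,q)$ is one of our pairs, and some chosen pair has $2|w-w'|^{2}\leq\delta$. Since $|u'-q|\geq|u'-q'|$,
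\begin{equation*}
|u-q'|^{2}-|u-q|^{2}\leq 2(u-u')\cdot(q-q')\leq 2|w-w'|^{2}\leq\delta.
\end{equation*}
Also $|u-q'|+|u-q|\geq 1$. Thus $|u-q'|\leq|u-q|+\delta$, and so $|z-q'|\leq|z-q|+\delta$.
\end{proof}

\begin{lemma}\label{density}
There is a subset $W\subset Y$ with $|W|\leq C(M+D)$, such that
\begin{itemize}
\item[1)] $W$ contains every light cell, and a kernel of every cell, and
\item[2)] if $s\geq 1$, $j\leq k$ and $y$ is a vertex of $L_{s,j}(Y)$, then $B(y,s+\delta)$ contains at least $j+1$ points of $W$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $k\leq M$. Take a kernel of each cell, as in Lemma \ref{kernel}, and $k+1$ points of each heavy cell. For each of the at most $Ck$ points $y$ in light cells, take also the $k+1$ points of $Y$ nearest to $y$, including $y$. This set has both properties, and has at most $C(M+k^{2})$ points.

Suppose that $k>M$. Remove a kernel from each cell, then a kernel from what remains, and so on, for $k+1$ rounds or until the cell is exhausted. Let $W$ be the set of removed points. Then $|W|\leq CkM$, and 1) holds. Statement 2) is clear if $Y\cap B(y,s)\subset W$. Otherwise, a point of $B(y,s)$ survives all rounds in its cell, so that all $k+1$ disjoint kernels from that cell meet $B(y,s+\delta)$.
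\end{proof}

Edges can be moved into $W$, as follows. Given $y,y'\in Y$, put $t=\max\{1,|y-y'|\}$. Two uses of the kernel property give points $w,w'\in W$, in the cells of $y$ and $y'$ respectively, with
\begin{equation}\label{move}
|w-y'|\leq t+\delta
\quad\text{and}\quad
|w-w'|\leq t+2\delta.
\end{equation}
We take $w=y$ if $y\in W$, and $w'=y'$ if $y'\in W$. Points then move only within heavy cells. Thus, if $y$ and $y'$ are vertices of $L_{s,j}(Y)$ with $s\geq 1$ and $j\leq k$, then so are $w$ and $w'$.
\medskip

\noindent
{\bf Remark}:\ Each condition in Theorems \ref{th 1} and \ref{th 2} forces $L_{s,k}(X)\ne\emptyset$ for large $s$, so that $|X|\geq k+1$. It therefore suffices to prove the remaining lower bounds when $\eps$ is smaller than a constant.

\section{Branch points}

\begin{lemma}\label{control}
The pair $X\subset Y$ is $\eps$-controlled at density $j$ if and only if there are functions $\theta:\pi_{0}L_{s,j}(Y)\to\pi_{0}L_{s+\eps,j}(X)$, natural in $s\geq 1$, with $\theta\iota=\sigma$ and $\iota\theta=\sigma$.
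\end{lemma}

\begin{proof}
Given $\theta$, put $\theta_{\ast}=\max\circ\,\theta$, as in \cite{branch}. The two inequalities hold because $\max$ preserves order and $\max(p)\leq p$.

Given $\theta_{\ast}$ and an element $q\in\Gamma_{j}(Y)$ of scale $s$, let $\theta(q)$ be the element of scale $s+\eps$ above $\theta_{\ast}\max(q)$. Two elements of the same scale with a common lower bound are equal, and this implies naturality. The elements $\theta\iota(p)$ and $\sigma(p)$ have the common lower bound $\theta_{\ast}\iota_{\ast}\max(p)$. The elements $\iota\theta(q)$ and $\sigma(q)$ have the common lower bound $\iota_{\ast}\theta_{\ast}\max(q)$.
\end{proof}

For $X\subset Y$ and $s\geq 1$, let $\mathcal{G}_{s,j}(X)$ be the following graph. Its vertices are the cells which contain a vertex of $L_{s,j}(X)$, and two cells are adjacent if an edge of $L_{s,j}(X)$ joins them. The vertices in any one cell span a simplex, so there is a natural bijection $\pi_{0}L_{s,j}(X)\cong\pi_{0}\mathcal{G}_{s,j}(X)$. By Lemma \ref{control}, we have $\eps$-control at density $j$ whenever
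\begin{equation}\label{graphs}
\mathcal{G}_{s,j}(Y)\subset\mathcal{G}_{s+\eps,j}(X)\quad\text{for all } s\geq 1.
\end{equation}
The presence of a vertex or an edge in $\mathcal{G}_{s,j}(Y)$ has a {\it certificate} of at most $2(j+1)$ points, namely one or two points of $Y$, together with $j$ $s$-neighbours of each.

\begin{proof}[Proof of the upper bounds in Theorem \ref{th 1}]
Fix $j\leq k$. For each of the at most $C$ possible vertices and edges, keep a certificate at the first scale $s\geq 1$ at which it appears. Any $X$ which contains these $C(j+1)$ points has $\mathcal{G}_{s,j}(X)=\mathcal{G}_{s,j}(Y)$ for all $s\geq 1$. This proves 1). The union over $j\leq k$ gives the bound $C(k+1)^{2}$ in 2).

Alternatively, let $t$ run through $1,1+\eps,1+2\eps,\dots$, up to the first value which is at least $2R$. For each $t$ and each vertex or edge of $\mathcal{G}_{t,0}(Y)$, keep a certificate for the largest density $j\leq k$ at which it is present. Then $\mathcal{G}_{t,j}(X)=\mathcal{G}_{t,j}(Y)$ for all these $t$ and all $j\leq k$. The graphs are constant for $s\geq 2R$, so (\ref{graphs}) holds, with $|X|\leq C(k+1)\eps^{-1}$.

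Finally, $X=W$ satisfies (\ref{graphs}) for all $j\leq k$, by (\ref{move}) and Lemma \ref{density}, and $|W|\leq C(k+1)M$.
\end{proof}

The lower bound comes from two clusters which are joined by $m$ bridges. Longer bridges are given higher density, so that each bridge is responsible for a branch point at some density. One end of each bridge depends on a group of neighbours that no other bridge can supply in time.

\begin{lemma}\label{bridges}
Suppose that $\eps\leq 10^{-4}$. Put $\kappa=\sqrt{\eps}$ if $n=2$, and $\kappa=1/100$ if $n\geq 3$. Suppose that $m$ is an integer with
\begin{equation*}
1\leq m\leq\min\{k/500,\ \kappa/(100\eps)\}.
\end{equation*}
Then there is a data set $Y\subset B(0,4)$ such that $|X|\geq mk/4$ whenever $X\subset Y$ is $\eps$-controlled at all densities $j\leq k$.
\end{lemma}

\begin{proof}
1)\ {\it Directions.} For $0\leq i\leq m$, put
\begin{equation*}
s_{i}=1+4i\eps,\qquad x(s)=\frac12+\frac{s^{2}-1}{4\kappa},\qquad x_{i}=x(s_{i}).
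\end{equation*}
Then $s_{i}+\eps<1.001$, $\ 1/2\leq x_{i}\leq 0.5225$, and $x_{i}-x_{i-1}\geq 2\eps/\kappa$ for $i\geq 1$. Let $q=\lceil\kappa/\sqrt{\eps}\rceil$ and $\alpha_{i}=3\sqrt{\eps}\,(i\bmod q)$, so that $0\leq\alpha_{i}\leq 0.03$. Define unit vectors
\begin{equation*}
u_{i}=x_{i}e_{1}+\sqrt{1-x_{i}^{2}}\,(\cos\alpha_{i}\,e_{2}+\sin\alpha_{i}\,e_{3}).
\end{equation*}
If $n=2$ then $q=1$, and $e_{3}$ does not occur. All $u_{i}$ are within $0.06$ of $u_{0}$, and
\begin{equation}\label{sep}
|u_{i}-u_{l}|\geq 2\sqrt{\eps}\quad\text{for } i\ne l.
\end{equation}
Indeed, if $i\equiv l \pmod q$ then $|x_{i}-x_{l}|\geq 2\eps q/\kappa\geq 2\sqrt{\eps}$. Otherwise the distance is at least $0.85\sin|\alpha_{i}-\alpha_{l}|\geq 2\sqrt{\eps}$.
\medskip

\noindent
2)\ {\it The data set.} For $1\leq i\leq m$, put
\begin{equation*}
a_{i}=(2-s_{i})u_{i},\qquad b_{i}=2u_{i},\qquad p_{i}=\rho_{i}u_{i}-\kappa e_{1}.
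\end{equation*}
Here $\rho_{i}\in(2.9,3.1)$ solves $3+2\kappa+|\rho u_{i}-\kappa e_{1}|^{2}=4\rho$. It exists because the left side is smaller than the right at $2.9$, and larger at $3.1$. Expanding, and using $s_{i}^{2}=1-2\kappa+4\kappa\,u_{i}\cdot e_{1}$, gives
\begin{align}
|a_{h}-b_{l}|^{2}&=s_{h}^{2}+2(2-s_{h})|u_{h}-u_{l}|^{2},\label{ab}\\
|b_{i}-p_{l}|^{2}&=s_{i}^{2}+2\rho_{l}|u_{i}-u_{l}|^{2}.\label{bp}
\end{align}

The {\it outer part} of $Y$ consists of the points $b_{i}$ and sets $P_{i}$, where $P_{i}$ has $k+1$ points, all on the segment $p_{i}b_{i}$ and within $\eps$ of $p_{i}$. By (\ref{sep}) and (\ref{bp}),
\begin{equation}\label{private}
P_{i}\subset B(b_{i},s_{i}),\quad\text{and}\quad P_{l}\cap B(b_{i},s_{i}+\eps)=\emptyset\ \text{ for } l\ne i.
\end{equation}
In particular, the sets $P_{i}$ are disjoint.

The {\it inner part} of $Y$ consists of
\begin{itemize}
\item the points $a_{1},\dots,a_{m}$,
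\item a set $S$ of $\lceil k/2\rceil$ points within $1/100$ of $u_{0}/3$,
\item a set $S'$ of $k+1$ points within $1/100$ of $-u_{0}/3$, and
\item the $204m+1$ {\it counters} $-te_{1}$, where $t\in[0,17m\eps]$ is a multiple of $\eps/12$.
\end{itemize}
At scales between $1$ and $1.001$, the only possible edges between the two parts have the form $a_{h}b_{l}$. At these scales each $a_{h}$ is adjacent to the other points $a_{l}$ and to all of $S$, but to no point of $S'$.

Let $j_{i}$ be the number of $s_{i}$-neighbours of $a_{i}$ in $Y$. Then
\begin{equation*}
k/2\leq j_{i}\leq\lceil k/2\rceil+205m+1\leq k.
\end{equation*}

\noindent
3)\ {\it No edge other than $a_{i}b_{i}$ joins the two parts in $L_{s_{i}+\eps,j_{i}}(Y)$.}

Suppose that $|a_{h}-b_{l}|\leq s_{i}+\eps$. By (\ref{ab}), we have $h\leq i$ and
\begin{equation}\label{near}
|u_{h}-u_{l}|^{2}\leq 1.1\,(4(i-h)+1)\eps.
\end{equation}
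If $h=i$ then $l=i$, by (\ref{sep}). It remains to show, for $h<i$, that $a_{h}$ has fewer than $j_{i}$ neighbours at scale $s_{i}+\eps$.

The vectors $u_{l}$ lie on a $2$-sphere, on which a cap of chordal radius $r$ has area $\pi r^{2}$. By (\ref{sep}) and (\ref{near}), the number of points $b_{l}$ within $s_{i}+\eps$ of $a_{h}$ is at most $(\sqrt{6(i-h)}+1)^{2}\leq 12(i-h)$.

The counters compensate for these neighbours. The function $f_{i}(t)=|a_{i}+te_{1}|$ is increasing and $1$-Lipschitz for $t\geq 0$, and $f_{i}(t)^{2}=g(s_{i},t)$, where
\begin{equation*}
g(s,t)=(2-s)^{2}+2(2-s)t\,x(s)+t^{2}.
\end{equation*}
For $1\leq s\leq s_{m}$ and $0\leq t\leq 17m\eps\leq 0.17\kappa$, we have
\begin{equation*}
\partial g/\partial s\leq-2(2-s)+s(2-s)t/\kappa<-1.8.
\end{equation*}
Since $f_{h}(t)+f_{i}(t)<2.01$ in this range, it follows that $f_{h}(t)-f_{i}(t)\geq 2(i-h)\eps$.

Let $t$ be the largest counter parameter with $f_{h}(t)\leq s_{i}+\eps$, which exists because $f_{h}(0)\leq 1$. Then $f_{i}(t)\leq s_{i}-(i-h)\eps$, and so $f_{i}(t+(i-h)\eps)\leq s_{i}$. On the other hand, taking the inner product with $u_{i}$ shows that
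\begin{equation*}
f_{i}(17m\eps)\geq 2-s_{i}+17m\eps/2>s_{i}.
\end{equation*}
Thus $t+(i-h)\eps$ is again a counter parameter. The ball $B(a_{i},s_{i})$ therefore contains at least $12(i-h)$ more counters than $B(a_{h},s_{i}+\eps)$. It also contains $b_{i}$, and the claim follows.
\medskip

\noindent
4)\ {\it Counting.} Suppose that $X\subset Y$ is $\eps$-controlled at density $j=j_{i}$, and take $\theta$ as in Lemma \ref{control}. Choose $y\in S'$ and $y'\in P_{i}$. Both are vertices of $L_{1,j}(Y)$. Since $\iota\theta=\sigma$, they are joined in $L_{1+\eps,j}(Y)$ to vertices $z$ and $z'$ of $L_{1+\eps,j}(X)$. No edge joins the two parts at scale $1+\eps$, so $z$ is inner and $z'$ is outer.

The complex $L_{s_{i},j}(Y)$ contains a path from $y$ to $y'$ through a point of $S$, then $a_{i}$, then $b_{i}$. Since $\theta\iota=\sigma$, the points $z$ and $z'$ are joined in $L_{s_{i}+\eps,j}(X)$. By 3), $b_{i}$ is a vertex of this complex.

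Thus $b_{i}$ has at least $k/2$ neighbours in $X$ at scale $s_{i}+\eps$. By (\ref{private}), all but at most $2m$ of them are in $P_{i}$. It follows that $|X\cap P_{i}|\geq k/4$ for every $i$.
\end{proof}

Take $m$ as large as possible in Lemma \ref{bridges}. If there is no admissible $m$, then $\min\{k+1,M,\eps^{-1}\}$ is bounded by a constant, and the estimate $|X|\geq k+1$ suffices. This finishes the proof of Theorem \ref{th 1}.
\medskip

\noindent
{\bf Remark}:\ Letting $\eps$ tend to $0$ shows that the cost of making all maps $\Gamma_{j}(X)\to\Gamma_{j}(Y)$, $j\leq k$, into isomorphisms is $\asymp(k+1)^{2}$.

\section{Constructing interleavings}

This section proves the upper bounds in Theorem \ref{th 2}. For $P\subset Y$, write $F_{s}(P)$ for the full subcomplex of $L_{s,k}(Y)$ on the vertices in $P$. If $W\subset X\subset Y$ and $s\geq 1$, then Lemma \ref{density} gives
\begin{equation}\label{sandwich}
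L_{s,k}(X)\subset F_{s}(X)\subset L_{s+\delta,k}(X).
\end{equation}

\begin{lemma}\label{retract}
Suppose that $W\subset X\subset P\subset Y$, and that every point of $P$ is within $\delta$ of $X$. Then a nearest point retraction $\theta:P\to X$ induces maps $F_{s}(P)\to L_{s+\eps,k}(X)$ for $s\geq 1$. These maps are homotopic in $L_{s+\eps,k}(Y)$ to the inclusions, relative to $L_{s,k}(X)$.
\end{lemma}

\begin{proof}
If $y$ is a vertex of $F_{s}(P)$, then $B(\theta(y),s+2\delta)$ contains $k+1$ points of $W$. If $\tau$ is a simplex of $F_{s}(P)$, then $\tau\cup\theta(\tau)$ has diameter at most $s+2\delta$. Use the linear homotopy.
\end{proof}

Let $P=Y$, and let $X$ be the union of $W$ and a maximal $\delta$-separated subset of $Y$. This gives the upper bound in part 1).

The next statement is Barmak's star cluster lemma \cite{barmak}.

\begin{lemma}\label{stars}
Suppose that $G$ is a non-empty simplex of a finite flag complex. Then the union of the closed stars of the vertices of $G$ is contractible.
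\end{lemma}

\begin{proof}
Every intersection of these stars is the star of a face of $G$, and is therefore a cone. Apply the nerve theorem.
\end{proof}

\begin{lemma}\label{delete}
Suppose that $P\subset Y$, and that $a\in P$ lies in a heavy cell and has no free cone in $P$. Then $F_{s}(P-\{a\})\subset F_{s}(P)$ is a homotopy equivalence for all $s\geq 1$.
\end{lemma}

\begin{proof}
Translate so that $a=0$. The set $G$ of points $g\in P$ with $0<|g|\leq 1/10$ is a non-empty simplex of the link of $a$ in $F_{s}(P)$, because the heavy cell of $a$ lies within $1/5$ of each $g$.

Let $\tau$ be a simplex of the link. The points $y\in\tau$ with $|y|\leq 0.9s$ are within $s$ of all of $G$. Any two of the other points of $\tau$ make an angle at $0$ with cosine at least $1-1/1.62$, and this angle is less than $70^{\circ}$. If there are such points, choose $g\in G$ with direction within $10^{\circ}$ of one of them. Each such $y$ then satisfies
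\begin{equation*}
|y-g|^{2}\leq|y|^{2}+|g|\,(|g|-2|y|\cos 80^{\circ})\leq s^{2}.
\end{equation*}
Thus $\tau$ is in the star of a vertex of $G$. The link is contractible by Lemma \ref{stars}, and the claim follows.
\end{proof}

Starting with $Y$, delete points which are outside $W$ and have no free cone in the current set, one at a time, for as long as possible. Let $P$ be the result. By Lemma \ref{delete}, $F_{s}(P)\subset L_{s,k}(Y)$ is a homotopy equivalence for all $s\geq 1$.

The deformation retractions can be chosen naturally in $s$. List the distinct complexes $L_{s,k}(Y)$, $s\geq 1$, as $K_{0}\subset\dots\subset K_{l}$. Put $K_{-1}=\emptyset$, and let $K'_{i}$ be the full subcomplex of $K_{i}$ on the vertices in $P$. The inclusion $K'_{i}\subset K'_{i}\cup K_{i-1}$ is a pushout of $K'_{i-1}\subset K_{i-1}$, and so is a homotopy equivalence. It follows that $K'_{i}\cup K_{i-1}$ is a strong deformation retract of $K_{i}$. Extend each of these deformations by the identity on $K'_{l}$, and perform them in the order $i=l,\dots,0$. The result is a strong deformation retraction of $K_{l}$ onto $K'_{l}$ which preserves every $K_{i}$.

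Now let $X$ be the union of $W$ and a maximal $\delta$-separated subset of $P-W$. Then $|X|\leq C(\eps^{1-n}+D)$ by Lemma \ref{cones}. Composing the retraction with the map of Lemma \ref{retract} gives the upper bounds in parts 2) and 3).

\begin{proof}[Proof of the upper bound in part 4)]
Every $X$ containing $W$ satisfies (\ref{graphs}), which takes care of $H_{0}$. For $H_{1}$, we use oriented simplicial chains, in which symbols with a repeated vertex are zero.

For $y\in Y$, choose a point $\phi(y)\in W$ in the same cell, with $\phi(y)=y$ if $y\in W$. Orient each edge $[y,y']$, choose $w,w'$ as in (\ref{move}), and put
\begin{equation*}
\phi[y,y']=[\phi(y),w]+[w,w']+[w',\phi(y')].
\end{equation*}
Suppose that $W\subset P\subset Y$, and that $[y,y']$ is in $F_{s}(P)$. The hexagon $y,y',\phi(y'),w',w,\phi(y)$ is filled in $F_{s+2\delta}(P)$ by the four triangles which are determined by the diagonals $yw$, $wy'$ and $y'w'$. Summing over the edges of a cycle gives the following:
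\begin{itemize}
\item[$(\ast)$] every $1$-cycle $z$ of $F_{s}(P)$ is homologous in $F_{s+2\delta}(P)$ to the cycle $\phi(z)$ of $F_{s+2\delta}(W)$.
\end{itemize}

The {\it entry scale} of a simplex is the least $s\geq 1$ for which it belongs to $L_{s,k}(Y)$. Order the edges on $W$ by entry scale, then by length, and then arbitrarily. Call an edge {\it reducible} if it is the last edge of some triangle on $W$. Choose such a triangle for each reducible edge, and replace the edge by the other two sides, recursively. This defines a linear map $\psi$ from $1$-chains on $W$ to the span of the irreducible edges. For every $s\geq 1$, a chain $z$ of $F_{s}(W)$ differs from $\psi(z)$ by a boundary in $F_{s}(W)$.

There are at most $C|W|$ irreducible edges. To see this, assign each of them to an endpoint of largest entry scale. Suppose that $xy$ and $xy'$ are assigned to $x$, that $|x-y|\leq|x-y'|$, and that their angle is less than $60^{\circ}$. Then $|y-y'|<|x-y'|$, so that $yy'$ precedes $xy'$. The last edge of $xyy'$ is then $xy$ or $xy'$, which is a contradiction. The edges assigned to $x$ are therefore at least $60^{\circ}$ apart.

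List all triangles $\tau$ on $Y$ in order of entry scale. Select $\tau$ if $\psi\phi(\partial\tau)$ is not in the span of the corresponding vectors for the earlier triangles. At most $C|W|$ triangles are selected. Let $X$ consist of $W$ and their vertices, so that $|X|\leq C(M+D)$.

If $\tau$ is a triangle of $L_{s,k}(Y)$, there is a linear combination $\beta$ of selected triangles in $F_{s}(X)$ with $\psi\phi(\partial\tau)=\psi\phi(\partial\beta)$. By $(\ast)$, there are homologies
\begin{equation*}
\phi(\partial\tau)\sim\psi\phi(\partial\tau)=\psi\phi(\partial\beta)\sim\phi(\partial\beta)\sim\partial\beta\sim 0
\end{equation*}
in $F_{s+2\delta}(X)$. In view of (\ref{sandwich}), $\phi$ induces natural maps
\begin{equation*}
\theta:H_{1}L_{s,k}(Y)\to H_{1}L_{s+\eps,k}(X).
\end{equation*}
The cases $P=X$ and $P=Y$ of $(\ast)$ show that $\theta\iota=\sigma$ and $\iota\theta=\sigma$.
\end{proof}

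\section{Obstructions to interleavings}

Each condition of Theorem \ref{th 2} implies the next. It therefore suffices to prove lower bounds $cM$ and $cD$ for part 4), $c\eps^{1-n}$ for part 3), and $c\eps^{-n}$ for part 1). We assume throughout that $\eps$ is small.

Any $\eps$-interleaving in degree $p$ gives an inequality
\begin{equation}\label{rank}
\operatorname{rank}\big(H_{p}L_{s,k}(Y)\to H_{p}L_{s+2\eps,k}(Y)\big)\leq\dim H_{p}L_{s+\eps,k}(X).
\end{equation}

\begin{proof}[Proof of the lower bound in part 4)]
For $2\leq m\leq cM$, choose a $3\sqrt{\eps}$-separated set of $m$ points $z\in\mathbb{R}^{n-1}$ with $|z|\leq 1/4$. Put $a_{z}=(z,0)$, and let $B_{z}$ be a set of $k+1$ points of $\{z\}\times[1-\eps,1]$. Let $A$ be the set of all $a_{z}$, let $B$ be the union of the sets $B_{z}$, and put $Y=A\cup B$.

If $z\ne z'$, the distance from $a_{z}$ to $B_{z'}$ is at least $\sqrt{(1-\eps)^{2}+9\eps}>1+2\eps$. For $1\leq s\leq 1+2\eps$, the complex $L_{s,k}(Y)$ is thus the union of the simplices $A$ and $B$ with the $m$ disjoint simplices $\{a_{z}\}\cup B_{z}$. If a full subcomplex contains both $a_{z}$ and a point of $B_{z}$ for exactly $m'$ values of $z$, then its first Betti number is $\max\{m'-1,0\}$.

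By (\ref{rank}), $m'=m$ for the full subcomplex $L_{1+\eps,k}(X)$. Each $a_{z}$ has at least $k$ neighbours in $X$ at scale $1+\eps$, and at most $m-1$ of them are outside $B_{z}$. Thus
\begin{equation*}
|X|\geq m\cdot\max\{1,\,k-m+1\}.
\end{equation*}
Taking $m\asymp M$ gives $cM$. If $k\geq 4$, taking $m\asymp\min\{k,M\}$ with $m\leq k/2$ gives $cD$. If $k<4$ then $D\leq 3M$.
\end{proof}

Let $v_{0},\dots,v_{n}$ be unit vectors with $v_{i}\cdot v_{j}=-1/n$ for $i\ne j$. They span a regular simplex of edge length $\lambda=\sqrt{2+2/n}$.

\begin{lemma}\label{rigid}
There are constants $0<\eta\leq 1/100$ and $C_{1}$ with the following property. Suppose that $\eps\leq\eta$, and that $y_{0},\dots,y_{n}$ are unit vectors with $|y_{i}-v_{i}|\leq\eta$ and $|y_{i}-y_{j}|\leq\lambda+3\eps$ for all $i,j$. Then
\begin{itemize}
\item[1)] there is a $g\in O(n)$ with $|y_{i}-gv_{i}|\leq C_{1}\eps$ for all $i$, and
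\item[2)] if the assumptions still hold when one $y_{i}$ is replaced by $y'_{i}$, then $|y_{i}-y'_{i}|\leq C_{1}\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\eta$ is small, then $\sum a_{i}y_{i}=0$ for some numbers $a_{i}\geq 1/(2n+2)$ with sum $1$. For $i\ne j$, put $t_{ij}=y_{i}\cdot y_{j}+1/n$, so that $t_{ij}\geq-6\eps$. Since $\sum a_{i}^{2}\geq 1/(n+1)$,
\begin{equation*}
0=\Big|\sum a_{i}y_{i}\Big|^{2}=\frac{n+1}{n}\sum a_{i}^{2}-\frac1n+\sum_{i\ne j}a_{i}a_{j}t_{ij}\geq\sum_{i\ne j}a_{i}a_{j}t_{ij}.
\end{equation*}
Thus $|t_{ij}|\leq C\eps$, so that the Gram matrices of $(y_{i})$ and $(v_{i})$ differ by at most $C\eps$.

The coordinates of $y_{0},\dots,y_{n}$ in the Gram-Schmidt basis of $y_{1},\dots,y_{n}$ are smooth functions of the Gram matrix, near that of $(v_{i})$. This proves 1). For 2), we have $|(y_{i}-y'_{i})\cdot y_{j}|\leq 2C\eps$ for $j\ne i$, and the matrix with these rows $y_{j}$ has an inverse of bounded norm.
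\end{proof}

\begin{proof}[Proof of the lower bound in part 3)]
We construct $Y$ in the unit ball, and assume (\ref{rank}) for $s\geq 1/2$. A dilation by $2$ then gives the required example, for the shift $2\eps$.
\medskip

\noindent
1)\ {\it The data set.} Let $S$ be a maximal $(2C_{1}+3)\eps$-separated subset of the unit sphere. Its $\eps/2$-neighbourhood covers a proportion at least $c$ of the sphere. For $h_{0},\dots,h_{n}\in O(n)$, put $A_{i}=h_{i}S\cap B(v_{i},\eta)$ and
\begin{equation*}
E=\{g\in O(n)\ :\ d(gv_{i},A_{i})\leq\eps/2\ \text{ for all } i\}.
\end{equation*}
Give $O(n)$ its Haar probability measure, and choose the $h_{i}$ independently at random. Each $g$ with $\max_{i}|gv_{i}-v_{i}|\leq\eta/2$ belongs to $E$ with probability bounded below by a positive constant. By Fubini's theorem, we can fix the $h_{i}$ so that $E$ has measure at least $c$.

Let $B_{i}$ be a set of $k+1$ points within $\eta$ of $-0.9v_{i}$, and let $Y$ be the union of all sets $A_{i}$ and $B_{i}$.

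These $2n+2$ sets are more than $0.9$ apart. For $1/2\leq s\leq 1/2+2\eps$, the complex $L_{s,k}(Y)$ is a disjoint union of simplices, one for each of the sets with more than $k$ points. By (\ref{rank}) in degree $0$, the complex $L_{1/2+\eps,k}(X)$ has a vertex in every $B_{i}$.
\medskip

\noindent
2)\ {\it Homology.} Suppose that $\lambda\leq s\leq\lambda+3\eps$. We have $\sqrt2<\lambda\leq\sqrt3$, while $|v_{i}+0.9v_{i}|=1.9$ and $|v_{j}+0.9v_{i}|<\sqrt{1.81}$ for $j\ne i$. A point of $B_{i}$ is therefore adjacent to no point of $A_{i}$, and to all other points of $Y$. In particular, $L_{s,k}(Y)=V_{s}(Y)$.

Call a simplex {\it transversal} if it meets every $A_{i}$. Such a simplex meets no $B_{i}$, and it has exactly one point in each $A_{i}$ by Lemma \ref{rigid}. It is thus a maximal simplex of dimension $n$.

Suppose that $P\subset Y$ meets every $B_{i}$, and form a simplex $G$ by choosing one point from each $P\cap B_{i}$. The stars of the vertices of $G$ in $V_{s}(P)$ cover precisely the simplices which are not transversal. These form a contractible subcomplex, by Lemma \ref{stars}. It follows that $H_{n}V_{s}(P)$ has the transversal simplices as a basis, naturally in $s$.

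Write $T(P,s)$ for the number of transversal simplices of $V_{s}(P)$. Apply the last paragraph to $Y$ and to the vertex set of $L_{\lambda+2\eps,k}(X)$. Then (\ref{rank}) gives
\begin{equation}\label{count}
T(Y,\lambda+\eps)\leq T(X,\lambda+2\eps).
\end{equation}

\noindent
3)\ {\it Counting.} Give $O(n)$ the left invariant metric $\max_{i}|gv_{i}-g'v_{i}|$, and let $\mu$ be the measure of a ball of radius $\eps$.

For each $g\in E$, the vertices $gv_{i}$ are within $\eps/2$ of those of a transversal simplex of $V_{\lambda+\eps}(Y)$. The elements $g$ which correspond to one simplex lie in a ball of radius $\eps$. Thus $T(Y,\lambda+\eps)\geq c/\mu$.

Lemma \ref{rigid} associates an element of $O(n)$ to each transversal simplex of $V_{\lambda+2\eps}(X)$. These elements are $3\eps$-separated, by the choice of $S$, so the $\eps$-balls about them are disjoint. The balls lie in the set of all $g$ with $d(gv_{0},X\cap A_{0})\leq(C_{1}+1)\eps$, which has measure at most $C|X|\eps^{n-1}$. Thus $T(X,\lambda+2\eps)\leq C|X|\eps^{n-1}/\mu$, and (\ref{count}) gives $|X|\geq c\eps^{1-n}$.
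\end{proof}

\begin{proof}[Proof of the lower bound in part 1)]
Put $r=1/(4\sqrt n)$. Let $Y_{0}$ be a finite $\eps$-dense subset of $B(0,r)$ with more than $k$ points. Form $Y$ by adding $k+1$ points within $r$ of each of the points $\pm 2e_{i}$. These $2n+1$ sets are the components of $L_{s,k}(Y)$ for $1\leq s\leq 1+\eps$.

By naturality, the maps $\theta$ come from a single function $Y\to X$. The lower triangle of (\ref{diag}) at $s=1$ shows that $\theta$ preserves each of the $2n+1$ sets. The upper triangle at $s=1+\eps$ shows that $\theta$ fixes its image. Each set therefore contains a fixed point.

Suppose that $y\in Y_{0}$, and put $h=\theta(y)-y$. Choose $e\in\{\pm e_{i}\}$ with $h\cdot e\geq|h|/\sqrt n$, and a fixed point $x$ within $r$ of $-2e$. The unit vector $u=(y-x)/|y-x|$ is within $2r$ of $e$. Applying $\theta$ to the edge $xy$ at the scale $|y-x|$ gives
\begin{equation*}
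|y-x|+\eps\geq|\theta(y)-x|\geq|y-x|+h\cdot u\geq|y-x|+|h|/(2\sqrt n).
\end{equation*}
Every point of $B(0,r)$ is thus within $(2\sqrt n+1)\eps$ of $X$, and so $|X|\geq c\eps^{-n}$.
\end{proof}

This completes the proof of Theorem \ref{th 2}.
\medskip

\noindent
{\bf Remark}:\ The lower bound in part 3) uses only the degrees $0$, $1$ and $n$. The cost of interleavings in all degrees up to $p$ is therefore determined for $p\leq 1$ and for $p\geq n$, which covers every $p$ in the plane. For $2\leq p<n$, the results above only place it between the orders $\eps^{-(n-1)/2}+D$ and $\eps^{-(n-1)}+D$.

\end{document}
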